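# Limits of Bayesian Network Structure Learning via Bounded-Range Swaps: Sorting by Short Swaps Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordering-based local search for Bayesian Network Structure Learning (BNSL) looks for the best network that has a topological ordering within distance $r$ of a given ordering. Grüttemeier, Komusiewicz, and Morawietz gave a subexponential algorithm for the inversions distance. They asked about the $q$-swap distance, where one operation exchanges two variables that are at most $q$ positions apart.

We show that, for every fixed $q\ge2$, it is NP-complete merely to decide whether two orderings are within $q$-swap distance $r$. The case $q=2$ is Sorting by Short Swaps, whose complexity Heath and Vergara left open in 2003. We then show that the $q$-swap neighborhood can be searched exactly in $2^{O(\sqrt{qr}\log(qr))}\cdot\mathrm{poly}(|I|)$ time. For every fixed $q\ge2$ and unrestricted parent sets, the order of this exponent is optimal among dynamic programs that search the neighborhood exactly and combine scores only by maxima and sums. For $q=1$, in contrast, the logarithmic factor is avoidable.

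## 1 Introduction

A Bayesian network describes the dependencies among random variables by a directed acyclic graph (DAG). In the score-based approach to learning such a network, every variable comes with scores for its possible parent sets, and one seeks a DAG of maximum total score. This problem, BNSL, is NP-hard [3]. It becomes easy once a topological ordering is fixed, which suggests local search on orderings [16].

Grüttemeier, Komusiewicz, and Morawietz [7] studied local search steps that consist of up to $r$ operations. For arbitrary swaps they proved W[1]-hardness. For *inversions*, that is, swaps of neighboring variables, they obtained a randomized algorithm with running time $2^{O(\sqrt r\log r)}\cdot\mathrm{poly}(|I|)$, where $|I|$ is the instance size.

They proposed *$q$-swaps* as an operation between these extremes. A $q$-swap is a product of at most $2q-1$ inversions. Hence, their algorithm finds in $2^{O(\sqrt{qr}\log(qr))}\cdot\mathrm{poly}(|I|)$ time a network that is at least as good as every network in the $q$-swap neighborhood, although it may lie outside that neighborhood. They asked whether the $q$-swap local search problem has a more efficient algorithm.

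The same distance has been used in local search for the traveling salesperson problem [8]. For $q=2$, Heath and Vergara [9] studied it as a model of genome rearrangement. They gave a 2-approximation and left open whether the distance can be computed in polynomial time. Later work improved the bound on the diameter [4] and recognized in polynomial time the permutations for which certain simple lower bounds are attained [17].

Computing the $q$-swap distance is also the same as Token Swapping on the $q$th power of a path. Token Swapping is NP-hard in general [15], on graphs of bounded treewidth [2], and even on trees [1]. To the best of our knowledge, its complexity on $q$th powers of paths was open for every fixed $q\ge2$.

**Our Results.** Our main result is that computing the $q$-swap distance is NP-hard for every fixed $q\ge2$ (Section 3). Thus, even membership in the neighborhood is hard to test, whereas it is easy for inversions and for arbitrary swaps. In particular, $q$-swap local search is NP-hard when the candidate arcs form a single directed path.

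In Section 4, we give a deterministic algorithm that searches exactly the $q$-swap neighborhood in $2^{O(\sqrt{qr}\log(qr))}\cdot\mathrm{poly}(|I|)$ time.

In Section 5, we consider *pure dynamic programs*, which combine scores only by maxima and sums. This class contains our algorithm and the local search algorithms analyzed in [7]. For every $q\ge2$ and infinitely many $r$, we show that exact search by such a program needs $2^{\Omega(\sqrt{qr}\log(r/q))}$ operations on instances with unrestricted parent sets and $2^{O(\sqrt{qr})}$ scores. This matches the upper bound when $r\ge q^{1+\varepsilon}$ for a constant $\varepsilon>0$. The lower bound needs no complexity assumption, but it applies only to this class of algorithms.

## 2 Preliminaries

**Orderings.** We write $[i,j]$ for the integers from $i$ to $j$. Let $N$ be a set of $n$ vertices. For an ordering $\sigma$ of $N$, let $\mathrm{pos}_\sigma(v)$ be the position of $v$ and let $\mathrm{pred}_\sigma(v)$ be the set of vertices before $v$.

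A swap of the vertices at positions $i<j$ has *length* $j-i$. It is a *$q$-swap* if its length is at most $q$. The distance $\mathrm{Swap}_q(\tau,\sigma)$ is the least number of $q$-swaps that transform $\tau$ into $\sigma$. If it is at most $r$, we call $\sigma$ *$r$-close* to $\tau$.

**Local Search.** We use the weighted model of [7]. Each vertex $v$ has a list $\mathcal F(v)$ of triples $(P,s,\omega)$, consisting of a parent set $P\subseteq N\setminus\{v\}$, a score $s\in\mathbb N_0$, and a weight $\omega\in\mathbb N_0$. Each list contains a triple with $P=\emptyset$ and $\omega=0$. There is a weight bound $k$, which is polynomial in $|I|$.

The *score* of $\sigma$ is the largest total score obtainable by choosing, for each $v$, one triple with $P\subseteq\mathrm{pred}_\sigma(v)$, subject to total weight at most $k$. Ordinary BNSL is the case where $k$ and all weights are zero. The *superstructure* has an arc $(u,v)$ whenever $u$ lies in a parent set listed for $v$.

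> **$q$-Swap-Local W-BNSL**
> **Input:** A vertex set $N$, lists $\mathcal F$, an ordering $\tau$, and integers $t,k,r$.
> **Question:** Does some ordering that is $r$-close to $\tau$ have score at least $t$?

**Tight Sequences.** Given $\tau$ and $\sigma$, put $\delta(v):=\mathrm{pos}_\sigma(v)-\mathrm{pos}_\tau(v)$ and
$$\Phi_q(\tau,\sigma):=\frac12\sum_{v\in N}\left\lceil \frac{|\delta(v)|}{q}\right\rceil .$$
This is the usual sum-of-distances bound for Token Swapping; see, for example, [2, 15]. A sequence of $q$-swaps from $\tau$ to $\sigma$ is *tight* if each vertex $v$ takes part in exactly $\lceil|\delta(v)|/q\rceil$ swaps. The *deficit* of a swap is $q$ minus its length.

**Lemma 1.** *We have $\mathrm{Swap}_q(\tau,\sigma)\ge\Phi_q(\tau,\sigma)$, with equality if and only if there is a tight sequence. In a tight sequence, each vertex $v$ moves only in the direction of $\delta(v)$, and the deficits of its swaps sum to $q\lceil|\delta(v)|/q\rceil-|\delta(v)|$.*

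*Proof.* A vertex $v$ needs at least $d:=\lceil|\delta(v)|/q\rceil$ swaps, and each swap involves two vertices. This gives the first statement. If $v$ has exactly $d$ swaps and one of them goes in the wrong direction, then $v$ advances by less than $q(d-1)<|\delta(v)|$, which is impossible. Hence, the lengths of its swaps sum to $|\delta(v)|$. ∎

## 3 Hardness of the $q$-Swap Distance

We show that it is NP-hard to decide whether a tight sequence exists. For $q=2$, a vertex with odd $\delta(v)$ has exactly one swap of length one in a tight sequence, and the other vertices have none. These swaps form a matching. We will arrange that the possible matchings are the solutions of the following problem.

> **Signed Matching**
> **Input:** Rows $i\in[1,m]$ with signs $\varepsilon_i\in\{\pm1\}$ and integers $\varphi_i$, and columns $j\in[1,m]$ with signs $\varepsilon'_j\in\{\pm1\}$ and integers $\psi_j$. The integers are given in unary, and $\sum_i\varepsilon_i=\sum_j\varepsilon'_j$.
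> **Question:** Is there a permutation $\mu$ of $[1,m]$ such that every row $i$ satisfies $\varepsilon_i=\varepsilon'_{\mu(i)}$ and
> $$D_\mu(i,\mu(i))=\varphi_i+\psi_{\mu(i)}\,?\tag{1}$$

Here, $D_\mu$ is the signed number of matched pairs that are smaller in both coordinates:
$$D_\mu(i,j):=\sum_{i'<i,\ \mu(i')<j}\varepsilon_{i'} .$$

**Proposition 2.** *Signed Matching is NP-hard.*

*Proof.* We reduce from Positive 1-in-3-SAT, which is NP-hard [6]. An instance has variables $1,\dots,p$ and $s$ clauses, each a set of three variables. The question is whether some assignment makes exactly one variable of every clause true.

*Rectangles and points.* We first build a covering problem with closed rectangles in the plane. Let $Z:=20(p+s+1)$, and let $H(y)$ be the horizontal strip $[0,Z]\times[y-1,y+1]$.

For each variable $u$, add the vertical strip $V_u:=[20u-1,20u+1]\times[0,Z]$ and the strip $H(20(s+u))$. Add the *marked* point $(20u,20(s+u))$, which lies in exactly these two rectangles.

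For the $\ell$th clause $\{u,v,w\}$, put $x:=20u$ and $y:=20\ell$. Add $H(y+2)$, $H(y+6)$, the rectangles
$$G:=[x-3,x+3]\times[y-8,y+8],\qquad G':=[x-5,x+5]\times[y-4,y+4],$$
and the following five points.

| Point | Rectangles containing it | Marked |
|---|---|---|
| $(20v,\,y+6)$ | $V_v,\ H(y+6)$ | no |
| $(x+2,\,y+6)$ | $G,\ H(y+6)$ | yes |
| $(20w,\,y+2)$ | $V_w,\ H(y+2)$ | no |
| $(x+4,\,y+2)$ | $G',\ H(y+2)$ | yes |
| $(x,\,y)$ | $V_u,\ G,\ G'$ | no |

An *exact cover* is a set of rectangles that covers each point exactly once. The first two points force it to contain $G$ if and only if it contains $V_v$. The next two do the same for $G'$ and $V_w$. The last point then requires exactly one of $V_u,V_v,V_w$. Hence, an exact cover exists if and only if the formula is a yes-instance.

The coordinates also show two further properties:

- (a) Every rectangle contains exactly one marked point.
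- (b) No rectangle contains a corner of another rectangle, and no point lies on the boundary of a rectangle.

*Rows and columns.* Give each marked point the sign $-1$. Replace each unmarked point by two copies with signs $+1$ and $-1$. By (a), the signs of the points in any rectangle sum to $-1$.

Each point has one first coordinate, and each rectangle has two. Sort all of these, break ties arbitrarily, and replace them by their ranks $1,\dots,m$. These are the rows. The second coordinates give the columns in the same way. By (b), this does not change which points and corners lie in which rectangles.

The row and column of a point inherit its sign. The rows and columns of rectangles get the sign $+1$.

For a set $\mathcal C$ of rectangles, define a permutation $\mu_{\mathcal C}$ as follows. The row of each point is matched to its column. A rectangle with rows $i_1<i_2$ and columns $j_1<j_2$ contributes the pairs $(i_1,j_1),(i_2,j_2)$ if it belongs to $\mathcal C$, and $(i_1,j_2),(i_2,j_1)$ otherwise. With $D_0:=D_{\mu_\emptyset}$, we have
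$$D_{\mu_{\mathcal C}}(i,j)=D_0(i,j)+\bigl|\{\text{rectangles in }\mathcal C\text{ with } i_1<i\le i_2,\ j_1<j\le j_2\}\bigr|.\tag{2}$$

*The integers.* For a point $(i,j)$, set $\varphi_i:=1$ and $\psi_j:=D_0(i,j)$. By (2), $\mu_{\mathcal C}$ satisfies (1) in row $i$ if and only if $\mathcal C$ covers the point exactly once.

For a rectangle, set
$$\varphi_{i_1}:=0,\quad \varphi_{i_2}:=D_0(i_2,j_1)-D_0(i_1,j_1),\quad \psi_{j_1}:=D_0(i_1,j_1),\quad \psi_{j_2}:=D_0(i_1,j_2).$$
Then $\varphi_i+\psi_j=D_0(i,j)$ at the three corners other than $(i_2,j_2)$.

For that corner, consider the pairs $(i,j)$ of $\mu_\emptyset$ with $i_1\le i<i_2$ and $j_1\le j<j_2$. By (b), they are exactly the points in the rectangle, so
$$D_0(i_2,j_2)-D_0(i_1,j_2)-D_0(i_2,j_1)+D_0(i_1,j_1)=-1 .$$
Therefore, $\varphi_{i_2}+\psi_{j_2}=D_0(i_2,j_2)+1$. By (2) and (b), every $\mu_{\mathcal C}$ satisfies (1) in both rows of the rectangle. Thus, $\mu_{\mathcal C}$ is a solution if and only if $\mathcal C$ is an exact cover.

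It remains to exclude all other permutations. So far, $|\varphi_i+\psi_j|\le3m$ for all $i,j$. Give the rectangles and points distinct numbers $g=1,2,\dots$. For object $g$, add $5mg$ to the integers of its rows and subtract $5mg$ from those of its columns.

Sums within one object are unchanged. A row and a column of different objects now have $|\varphi_i+\psi_j|\ge2m$, whereas $|D_\mu|\le m$. Hence, every solution has the form $\mu_{\mathcal C}$. All integers have absolute value $O(m^2)$, so the reduction takes polynomial time. ∎

**Theorem 3.** *For every fixed $q\ge2$, it is NP-complete to decide, given $\tau$, $\sigma$, and $r$, whether $\mathrm{Swap}_q(\tau,\sigma)\le r$. This holds even if $r=\Phi_q(\tau,\sigma)$.*

*Proof.* The distance is at most $\binom n2$, so the problem is in NP. We reduce from Signed Matching and begin with $q=2$.

*Intuition.* The odd and the even positions form two lanes. Two lists of vertices travel through each other in opposite directions. A vertex can change lanes only together with an oncoming vertex, and only when the two stand side by side. Whether they do depends on the other lane changes, and this dependence will be exactly (1).

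*Construction.* Let *lane* $+1$ consist of the odd positions and lane $-1$ of the even positions. We construct two lists $X$ and $Y$ of vertices and write $\prec$ for the order within a list. Every vertex $v$ gets a start lane $\lambda(v)$ and an end lane $\lambda'(v)$.

The list $X$ contains *changers* $a_1\prec\dots\prec a_m$, and $Y$ contains changers $b_1\prec\dots\prec b_m$, with
$$\lambda(a_i)=\varepsilon_i,\quad\lambda'(a_i)=-\varepsilon_i,\qquad \lambda(b_j)=-\varepsilon'_j,\quad\lambda'(b_j)=\varepsilon'_j .$$
All other vertices are *steady*, meaning $\lambda=\lambda'$.

Directly before each changer, insert one steady vertex of each lane. Going through each list from the left, insert further steady vertices before each changer so that
$$\sum_{x\prec a_i}\lambda(x)=2\varphi_i+\frac{1-\varepsilon_i}{2},\qquad \sum_{y\prec b_j}\lambda'(y)=2\psi_j .\tag{3}$$
Next, append steady vertices to $X$ until $\sum_v\lambda(v)=0$. The changers contribute zero to both $\sum_v\lambda(v)$ and $\sum_v\lambda'(v)$, so the latter sum is zero as well. Finally, let $n_0$ be the number of vertices so far, and append $n_0$ steady vertices of each lane to each list.

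We define the two orderings lane by lane, always using the order $\prec$ within a list.

- In $\tau$, every vertex is in its start lane, and in each lane the vertices of $X$ precede those of $Y$.
- In $\sigma$, every vertex is in its end lane, and in each lane the vertices of $Y$ precede those of $X$.

Both lanes receive equally many vertices, so $\tau$ and $\sigma$ are well defined. The construction takes polynomial time.

Let $x\in X$. The number of vertices of $X$ that precede $x$ in its lane differs by less than $n_0$ between $\tau$ and $\sigma$. In $\sigma$, at least $n_0$ vertices of $Y$ precede it there as well. Hence, $\delta(x)>0$. Symmetrically, $\delta(y)<0$ for all $y\in Y$.

The value $\delta(v)$ is odd exactly for the changers. Both lists have $m$ changers and the same sum of $|\delta(v)|$, so $r:=\Phi_2(\tau,\sigma)$ is an integer.

*Correctness.* By Lemma 1, we must show that a tight sequence exists if and only if the matching instance has a solution. For a permutation $\mu$ that respects the signs, call $a_i$ and $b_{\mu(i)}$ a *couple*, and put
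$$U_i:=\{x\in X: x\prec a_i\}\cup\{y\in Y:y\prec b_{\mu(i)}\}.$$

**Claim 1.** *Fix $i$. Consider an ordering in which the steady vertices are in their lanes and every couple is either in its start lanes or in its end lanes. Suppose that the couples with only their $X$-vertex in $U_i$ are in their start lanes, and those with only their $Y$-vertex in $U_i$ are in their end lanes. Then the current lanes of the vertices of $U_i$ sum to*
$$\frac{1-\varepsilon_i}{2}+2\bigl(\varphi_i+\psi_{\mu(i)}-D_\mu(i,\mu(i))\bigr).$$

*Proof.* Compare this sum with the total of the two sums in (3), for $j=\mu(i)$. They differ only on the couples $a_{i'},b_{\mu(i')}$ that lie entirely in $U_i$. Such a couple contributes $2\varepsilon_{i'}$ to (3). Its current lanes are opposite and thus contribute zero. ◇

(⇒) Take a tight sequence. By Lemma 1, every swap moves a vertex of $X$ to the right and a vertex of $Y$ to the left. Steady vertices never change lanes, and each changer does so exactly once. The swaps of length one therefore match each $a_i$ to some $b_{\mu(i)}$. The two vertices start in opposite lanes, so $\varepsilon_i=\varepsilon'_{\mu(i)}$.

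We show that, at all times, two vertices of the same list that share a lane appear in the order $\prec$. They are never swapped with each other, so their order is constant while both stay in that lane. If one of them is steady, they have either shared the lane since the start or will share it until the end. Their order is then the one in $\tau$ or in $\sigma$. If both are changers, some steady vertex of that lane lies between them in the list, and the statement follows by transitivity.

Now consider the swap of $a_i$ and $b_{\mu(i)}$, at positions $z$ and $z+1$. Each of the two is in one lane just before the swap and in the other lane just after it. We can thus compare it with every other vertex of its list. It follows that the positions $1,\dots,z-1$ hold exactly $U_i$.

If a couple has only its $X$-vertex in $U_i$, this vertex is still to the left of its partner, so the couple has not yet been swapped. If it has only its $Y$-vertex in $U_i$, the two have passed each other, so their swap has taken place. Hence, Claim 1 applies.

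The lanes of the positions $1,\dots,z-1$ sum to $0$ for odd $z$ and to $1$ for even $z$. Since $z$ lies in lane $\varepsilon_i$, this sum is $(1-\varepsilon_i)/2$. Equation (1) follows.

(⇐) Let $\mu$ be a solution. We process the vertices of $X$ from last to first. We maintain that each lane holds unprocessed vertices of $X$, then vertices of $Y$, then processed vertices of $X$, with each group in the order $\prec$.

To process a steady vertex, move it past all vertices of $Y$ in its lane by swaps of length two.

To process $a_i$, first move it in the same way past the vertices $y\prec b_{\mu(i)}$ in its lane. The vertex $b_{\mu(i)}$ is still in its start lane $-\varepsilon_i$. The vertices that precede $a_i$ and $b_{\mu(i)}$ in their respective lanes now form $U_i$. Let $u_+$ and $u_-$ be their numbers in lanes $+1$ and $-1$.

Exactly the couples with index greater than $i$ have changed lanes. Hence, Claim 1 and (1) give $u_+-u_-=(1-\varepsilon_i)/2$.

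- If $\varepsilon_i=+1$, then $a_i$ is at position $2u_++1$ and $b_{\mu(i)}$ is at $2u_-+2=2u_++2$.
- If $\varepsilon_i=-1$, then $a_i$ is at position $2u_-+2$ and $b_{\mu(i)}$ is at $2u_++1=2u_-+3$.

In both cases, $b_{\mu(i)}$ directly follows $a_i$. Swap the two, and move $a_i$ past the remaining vertices of $Y$ in its new lane. This restores the invariant.

The process ends in $\sigma$. Every vertex moves in only one direction and has at most one swap of length one. Thus, the sequence is tight.

*Larger $q$.* For every $z$, move the old positions $2z-1$ and $2z$ to $q(z-1)+1$ and $q(z-1)+2$. Fill the gaps with new vertices that have the same position in both orderings. These never move in a tight sequence.

If two old positions at distance $d$ now have distance $d'$, then $\lceil d/2\rceil=\lceil d'/q\rceil$. Thus, the tight sequences of the two instances correspond to each other. ∎

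**Corollary 4.** *For every fixed $q\ge2$, $q$-Swap-Local W-BNSL is NP-hard even if $k=0$, all scores are $0$ or $1$, and the superstructure is a directed path.*

*Proof.* Take $\tau$, $\sigma=(v_1,\dots,v_n)$, and $r$ from Theorem 3. Give each vertex the triple $(\emptyset,0,0)$, and give each $v_i$ with $i\ge2$ the triple $(\{v_{i-1}\},1,0)$. Only $\sigma$ reaches the score $t:=n-1$. ∎

## 4 Parameterized Local Search for the $q$-Swap Distance

By Theorem 3, an exact search cannot rely on a polynomial-time distance computation unless P = NP. We instead construct the swap sequence together with the ordering. To do so, we adapt the crossing sequences of one-tape Turing machines [10].

**Theorem 5.** *For $q\ge2$ and $r\ge1$, $q$-Swap-Local W-BNSL can be solved deterministically in $2^{O(\sqrt{qr}\log(qr))}\cdot\mathrm{poly}(|I|)$ time.*

*Proof. Notation.* A *record* $(i,j,u,v)$ with $0<j-i\le q$ describes the swap of vertex $u$ at position $i$ with vertex $v$ at position $j$. It *spans* the cut $c\in[0,n]$ if $i\le c<j$.

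Let $L:=\lceil\sqrt{qr}\rceil$. A *state* $(c,C)$ consists of a cut $c$ and a sequence $C$ of at most $L$ records that span $c$. We require that the positions in $\tau$ of their vertices are within $q(r+1)$ of $c$. There are $(qr)^{O(L)}$ states per cut.

Let $S(c,C)$ be the set obtained from the first $c$ vertices of $\tau$ by replacing $u$ with $v$ for each record of $C$ in turn.

For $c<c'$, a *transition* from $(c,C)$ to $(c',C')$ is a sequence of records with $i\le c'$ and $j>c$ that satisfies two conditions:

1. The records spanning $c$ form $C$, and those spanning $c'$ form $C'$.
2. The sequence can be executed on the positions $[c+1,c']$, starting from $\tau$. That is, at each of its ends inside this interval, a record finds the stated vertex and replaces it with the other one.

Its *cost* is the number of records with $i>c$. Its *outcome* is the final sequence of vertices on $[c+1,c']$.

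*Algorithm.* For all pairs of states with $0<c'-c\le L$ and all outcomes $w$, compute the least cost of a transition. This is a shortest-path problem. A node stores the current content of the interval and how much of $C$ and $C'$ has been executed, and an arc executes one record. At most $5L$ vertices can occur, so there are at most $(5L)^L(L+1)^2$ nodes.

Let $g(S,w,k')$ be the best total score of the vertices of $w$ when they follow the set $S$ in this order and may use weight at most $k'$. A knapsack recurrence over the vertices of $w$ computes it in polynomial time.

For $r'\in[0,r]$ and $k'\in[0,k]$, set $T[0,\emptyset,r',k']:=0$ and
$$T[c',C',r',k']:=\max\bigl(T[c,C,r'-r'',k'-k'']+g(S(c,C),w,k'')\bigr).$$
The maximum ranges over $k''\in[0,k']$ and all computed transitions from some $(c,C)$ to $(c',C')$, with outcome $w$ and cost $r''\le r'$. Entries for which there is no choice are omitted. The algorithm compares $T[n,\emptyset,r,k]$ with $t$.

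*Correctness.* Take a sequence of at most $r$ $q$-swaps. Each swap spans at most $q$ cuts, so fewer than $L$ cuts are spanned more than $L$ times. The remaining cuts include $0$ and $n$, and consecutive ones are at most $L$ apart. No vertex moves farther than $qr$. Hence, the sequence induces a chain of transitions between these cuts, and their costs sum to its length.

Conversely, consider transitions on $[1,c]$ and $[c+1,c']$ that share the state $(c,C)$. Identify their copies of $C$, and interleave their other records between the records of $C$. These other records act on opposite sides of $c$. We thus obtain a transition on $[1,c']$ whose cost is the sum of the two costs. By induction, each chain from $(0,\emptyset)$ to $(n,\emptyset)$ yields a swap sequence whose length is the total cost.

In both directions, $S(c,C)$ is the set of the first $c$ vertices of the resulting ordering, so the scores agree.

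*Running Time.* There are $n\cdot(qr)^{O(L)}$ states and computed transitions. Each is handled in $(qr)^{O(L)}\cdot\mathrm{poly}(|I|)$ time. ∎

## 5 Limits of Dynamic Programming for the $q$-Swap Distance

For inversions, the logarithmic factor is avoidable by a counting lemma of Fomin and Pilipczuk [5, Lemma 5]. It says that at most $2^{O(\sqrt r)}(n+1)$ sets can be moved to the front of $\tau$ with at most $r$ inversions, so one can run the usual subset recurrence on these sets. We now show that the situation is different for $q\ge2$.

Fix an ordering $\tau$ of $n$ vertices and let $k=0$. The input consists of one score $z_{v,P}\in\mathbb N_0$ for every $v$ and every $P\subseteq N\setminus\{v\}$. We model dynamic programs by tropical circuits, as in [12, 13].

**Definition 6.** A *pure dynamic program* of size $M$ for $(n,q,r)$ is a probability distribution over circuits with at most $M$ binary $\max$ and $+$ gates, whose leaves are scores or real constants. For every input, the output must never exceed the best score of an $r$-close ordering, and must equal it with probability at least $1/2$.

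For $k=0$, the algorithm of Theorem 5 has this form, because its states and transitions do not depend on the scores. So does the color coding algorithm of [7] for $q=1$.

We use the technique of exchanging parts of derivations, as in the monotone circuit bounds of Jerrum and Snir [11]. A *derivation* is a tree obtained by unfolding a circuit from its output, keeping both children of each $+$ gate and one child of each $\max$ gate. Its value is $c+\sum_{(v,P)\in E}z_{v,P}$ for a constant $c$ and a multiset $E$. The circuit outputs the largest such value.

A *feasible selection* is a set $\{(v,P_v):v\in N\}$ such that, in some $r$-close ordering, every $P_v$ precedes $v$. Put
$$E(\sigma):=\{(v,\mathrm{pred}_\sigma(v)):v\in N\}.$$
A node in a derivation of $E(\sigma)$ defines a coloring of the positions. The position of $v$ is *red* if the pair of $v$ occurs below that node, and *blue* otherwise. A *run* is a maximal interval of one color.

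**Lemma 7.** *Suppose that a circuit never exceeds the best score of an $r$-close ordering, and let $\sigma,\sigma'$ be $r$-close.*

1. *If the circuit is exact on the indicator vector of $E(\sigma)$, then $E(\sigma)$ has a derivation.*
2. *Choose nodes in derivations of $E(\sigma)$ and $E(\sigma')$ that belong to the same gate. Then they define the same coloring, and each run holds the same vertex set in $\sigma$ and $\sigma'$. Moreover, taking the red positions from $\sigma$ and the blue positions from $\sigma'$ gives an $r$-close ordering.*

*Proof.* Consider a derivation with constant $c$ and multiset $E$. The zero input shows that $c\le0$. Now give the pairs of $E$ a common score that tends to infinity, and give all other pairs score zero. This shows that $E$ has no repetitions and is contained in a feasible selection. On the indicator vector of $E(\sigma)$, the optimum is $n$, and only $E=E(\sigma)$ can attain it. This proves the first statement.

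For the second statement, exchange the two subtrees. Together, the new derivations have $2n$ pairs, whose parent sets have total size $2\binom n2$. A feasible selection has $n$ pairs and total size at most $\binom n2$, with equality only if it is $E(\sigma'')$ for an $r$-close $\sigma''$. Both new multisets therefore have this form.

In particular, each contains one parent set of each size $0,\dots,n-1$, so the colorings agree. At a boundary between two runs, the set of preceding vertices in $\sigma''$ can be read off from the pair on either side. One of these pairs comes from $\sigma$ and the other from $\sigma'$. Hence, this set is the same in $\sigma$ and $\sigma'$. ∎

**Theorem 8.** *There are constants $c>0$ and $m_0$ with the following property. Let $q\ge2$, $m\ge m_0$, $n:=5qm$, and $r:=\lfloor q/2\rfloor(5m^2+m)$. Then every pure dynamic program for $(n,q,r)$ has size at least*
$$2^{c\,qm\log m}=2^{\Omega(\sqrt{qr}\,\log(r/q))}.$$

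There are only $n2^{n-1}=2^{O(\sqrt{qr})}$ scores. Thus, for fixed $q\ge2$, no pure dynamic program has size $2^{o(\sqrt r\log r)}$ times a polynomial in the number of scores.

*Proof. Intuition.* Vertices travel along a road and park in bays. Each parking maneuver releases another vertex onto the road. The parking order is then recorded twice, once in the bays and once on the road. For most parking orders, the two records are so interwoven that a single gate can serve only few orderings.

*Construction.* Divide the positions into $5m$ *segments* of length $q$. We use $h:=\lfloor q/2\rfloor$ interleaved copies of one gadget.

In copy $\kappa\in[1,h]$, the *road* consists of the *cells* $z\in[1,5m]$, where cell $z$ is position $q(z-1)+2\kappa$. For $j\in[1,m]$, let $z_j:=2m+2j$, and let *bay* $j$ be the position $q-1$ to the right of cell $z_j$. In $\tau$, each copy is filled as follows:

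- The cells $2m,2m-1,\dots,1$ hold $a_1,p_1,a_2,p_2,\dots,a_m,p_m$, respectively.
- The other cells hold *fillers*.
- Bay $j$ holds $b_j$.

All remaining positions hold *idle* vertices.

An ordering is *admissible* if the idle vertices keep their positions and each copy satisfies the following:

- The vertices $a_i$ occupy the bays.
- Each $p_i$ is in cell $5m-i+1$.
- The fillers and the vertices $b_j$ occupy the cells $1,\dots,4m$, and none is to the right of its position in $\tau$.

Admissibility only restricts the position of each vertex separately. It is therefore preserved by the exchange in Lemma 7.

For a permutation $\pi$ of $[1,m]$, the *$\pi$-process* on one copy has rounds $i=1,\dots,m$. In round $i$, the vertex $a_i$ moves cell by cell to $z_{\pi(i)}$ and is swapped with $b_{\pi(i)}$. Then $p_i$ moves cell by cell to $5m-i+1$, passing all fillers and all vertices $b_j$ on the road.

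**Claim 2.** *The admissible $r$-close orderings are exactly the results of running one process on each copy.*

*Proof.* A process uses $2m^2+m$ swaps for the vertices $a_i$ and $3m^2$ swaps for the vertices $p_i$. Hence, the result of $h$ processes is $r$-close, and it is admissible.

Conversely, let $\sigma$ be admissible and $r$-close. For the vertices $a_i$ and $b_j$, we have $|\delta|\equiv-1\pmod q$. For all others, $q$ divides $\delta$. The right-moving vertices are the $a_i$ and $p_i$, and their values $\lceil|\delta|/q\rceil$ sum to $r$. Since $\sum_v\delta(v)=0$, the same holds for the left-moving vertices. Thus, $\Phi_q(\tau,\sigma)=r$, and there is a tight sequence.

By Lemma 1, idle vertices never move, each $a_i$ and $b_j$ has exactly one swap of length $q-1$, and all other swaps have length $q$. The positions at distance $q$ from a bay hold idle vertices. The first swap of $b_j$ is therefore with a vertex $a_i$ of the same copy in cell $z_j$, and this $a_i$ never moves again. All remaining swaps exchange neighboring cells of a road.

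The copies are thus independent. Within a copy, right-moving vertices on the road keep their order. If a swap of such a vertex is directly followed by a swap of one farther to the right, the two swaps use disjoint positions and commute. Sorting the swaps in this way yields a $\pi$-process. ◇

**Claim 3.** *Let $J\subseteq[1,m]$. The permutation $\pi$ is determined by the final cells of the $b_j$ with $j\in J$, together with the order in which the indices outside $J$ occur in $\pi(1),\dots,\pi(m)$.*

*Proof.* After round $i$, the vertex $b_{\pi(i)}$ is in cell $z_{\pi(i)}-1$. Every $b_j$ released earlier is in a cell at most $z_j-2$.

We recover $\pi(m),\dots,\pi(1)$ in this order, keeping track of the positions of the $b_j$ with $j\in J$. If one of them is in cell $z_j-1$ after round $i$, then $\pi(i)=j$. Otherwise, $\pi(i)$ is the last index outside $J$ that has not yet been recovered. Once $\pi(i)$ is known, so are the positions swapped in round $i$, and we undo these swaps. ◇

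For each copy and each $j$, we define a *link*. Its two ends are bay $j$ and the final position of $b_j$. By Claims 2 and 3, the following holds:

> (∗) An admissible $r$-close ordering is determined if, for each link, we know either the vertex in its bay or the position of its vertex $b_j$.

*Good orderings.* Group the segments into *blocks* of 30 consecutive segments, where the last block may be shorter. For large $m$, there are at most $m/5$ blocks.

For a small constant $\gamma>0$, call $\pi$ *sparse* if every set of $d$ blocks, $1\le d\le\gamma m$, contains both ends of fewer than $2d$ links of its copy.

Let $\pi$ be uniformly random. By Claim 3, any $2d$ given vertices $b_j$ end in prescribed cells with probability at most $(m-2d)!/m!$. For $d\le m/4$, this is at most $(2/m)^{2d}$. Sparsity therefore fails for a given $d$ with probability at most
$$\binom md\binom{30d}{2d}(30d)^{2d}\Bigl(\frac2m\Bigr)^{2d}\le\Bigl(\frac{C_0d}{m}\Bigr)^d,$$
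where $C_0\ge2$ is an absolute constant. With $\gamma:=1/(3C_0)$, these probabilities sum to at most $1/2$.

Call an ordering *good* if it results from sparse permutations in all copies. There are at least $(m!/2)^h$ good orderings.

For a good ordering, view its $hm$ links as the edges of a multigraph on the blocks. We extract an expanding part from this locally sparse graph, in the spirit of [14]. Repeatedly delete a block that meets fewer than $5h$ remaining links. This removes fewer than $hm$ links, so a nonempty set $K$ of blocks survives.

A set $W\subseteq K$ with $|W|\le\gamma m$ spans at most $2h|W|$ links. Hence,
$$\text{at least } 5h|W|-4h|W|=h|W| \text{ links join } W \text{ to } K\setminus W.\tag{4}$$
In particular, $|K|>\gamma m$.

*Assigning orderings to gates.* Consider a pure dynamic program. By averaging and Lemma 7, one of its circuits derives $E(\sigma)$ for at least half of the good orderings $\sigma$. Fix such a derivation for each of them.

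For a node of the derivation, count the blocks of $K$ that contain a red position. This count exceeds $\gamma m$ at the root and is at most one at a leaf. At an inner node, it is at most the sum over the children. Hence, for some node, the set $W$ of these blocks satisfies $\gamma m/2<|W|\le\gamma m$. Assign $\sigma$ to the gate of this node.

Call a run *short* if it has at most $q\sqrt m$ positions, and *long* otherwise. Put $\eta:=\gamma/8$.

**Claim 4.** *For large $m$, at least $\eta hm$ links have an end in a short run, or at least $\eta hm$ links have ends of different colors.*

*Proof.* By (4), at least $\gamma hm/2$ links join $W$ to $K\setminus W$. Their ends in $K\setminus W$ are blue.

There are at most $5\sqrt m$ long runs, so at most $10\sqrt m$ blocks contain an endpoint of a long run. Discard the at most $600h\sqrt m$ links that meet these blocks. For large $m$, at least $2\eta hm$ of the links from $W$ to $K\setminus W$ remain.

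For each of them, the end in $W$ lies in a short run or in a long run that covers its whole block. In the second case, that run is red. ◇

*Counting.* Let $\mathcal R$ be the set of orderings assigned to one gate. By Lemma 7, they share the coloring and the vertex set of each run. Each end of each link therefore lies in the same run throughout $\mathcal R$. We show that
$$|\mathcal R|\le m^{hm}\,(2/\sqrt m)^{\eta hm}.\tag{5}$$

First, suppose that at least $\eta hm$ links have an end in a short run. A short run contains at most $2\sqrt m$ cells and at most $2\sqrt m$ bays of any one copy. Its fixed vertex set thus contains at most $2\sqrt m$ vertices $a_i$ of that copy. For each of these links, one of the two pieces of information in (∗) has at most $2\sqrt m$ possible values. For every other link, the vertex in the bay has at most $m$ possible values. This gives (5).

Second, suppose that at least $\eta hm$ links have ends of different colors. Let $\rho$ and $\beta$ be the numbers of links with two red ends and two blue ends. Fix $\sigma_0\in\mathcal R$.

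The red part of any member of $\mathcal R$, combined with the blue part of $\sigma_0$, is an admissible $r$-close ordering. For every link with a blue end, $\sigma_0$ supplies the information required by (∗). Hence, there are at most $m^\rho$ different red parts. Symmetrically, there are at most $m^\beta$ blue parts. Thus, $|\mathcal R|\le m^{\rho+\beta}\le m^{(1-\eta)hm}$, which also gives (5).

At least $\frac12(m!/2)^h\ge(m/(4e))^{hm}$ orderings were assigned to gates. By (5), the number of gates is at least
$$\left(\frac{(\sqrt m/2)^{\eta}}{4e}\right)^{hm}.$$
Since $h\ge q/3$, this is at least $2^{c\,qm\log m}$ for all $m\ge m_0$, where $c$ and $m_0$ do not depend on $q$. ∎

## 6 Conclusion

Replacing inversions by swaps of range two makes the distance NP-hard to compute. It also makes the logarithmic factor in the exponent necessary for exact search by pure dynamic programs. Within this class, the bound $2^{O(\sqrt{qr}\log(qr))}$ from [7] is attainable for exact search, and the order of its exponent cannot be improved for any fixed $q\ge2$.

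Theorem 8 does not cover general algorithms or algorithms that may leave the neighborhood. Its proof also uses large parent sets, and it would be interesting to know whether the bound holds for parent sets of constant size. Finally, the $q$-insert distance, also proposed in [7], remains open. An insertion shifts all the vertices it passes, so the lanes on which both of our lower bounds rely are no longer available.
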